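\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\intr}{\operatorname{int}}

\title{Normalized Maximum Likelihood with Luckiness for\\ Log-Concave Natural Exponential Families: The Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized maximum likelihood with luckiness (LNML) exists only if the luckiness is strong enough to make its normalizing constant, the capacity, finite.
For the $m$-dimensional normal distributions, Miyaguchi's closed form requires a conjugate luckiness worth $\nu>m-1$ virtual observations.
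We find the corresponding sharp condition for natural exponential families generated by a log-concave density on $\R^d$, $d\ge2$.
LNML exists for all of them if and only if $\nu>(d-1)/(d+1)$.
At this value the capacity has at most a simple pole, and its residue is an explicit multiple of a weighted affine surface area of the natural parameter space.
We prove that the residue is maximized by the generator proportional to $e^{-\|x\|}$, uniquely up to affine maps.
Without log-concavity, there are regular families for which no $\nu$ suffices.
\end{abstract}

\section{Introduction}

The normalized maximum likelihood (NML) code is undefined for many models with unbounded data, and a luckiness function is a standard remedy.
Miyaguchi \cite{miy} computed NML with luckiness (LNML) for the $m$-dimensional normal distributions and left the extension to exponential families as future work.
His luckiness has a strength $\nu$, and his capacity has a simple pole at $\nu=m-1$.
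We ask how weak the luckiness can be in other exponential families, and what takes the place of this pole.

We answer both questions for natural exponential families generated by a log-concave density on $\R^d$, $d\ge2$, under the conjugate luckiness.
Put $\gamma=(d-1)/(d+1)$.
LNML exists for every such family when $\nu>\gamma$, and this bound cannot be lowered.
For $\gamma<\nu\le1$ and $n$ observations, the supremum of the log-capacity over these families is
\[
\frac d2\log n+\log\frac1{\nu-\gamma}+O_d(1)
\]
(Theorem~\ref{thm:threshold}).
For each family and each $n$ we compute the residue of the capacity at $\nu=\gamma$, which may be zero (Theorem~\ref{thm:residue}).
We then prove a sharp isoperimetric inequality, which shows that the multivariate Laplace density is the only generator with the largest residue, up to affine maps (Theorem~\ref{thm:extremal}).
No smoothness or symmetry is assumed.

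Section~2 recalls NML and the known results on its existence.
Section~3 describes the conjugate luckiness and the earlier work closest to ours.
Section~4 contains the theorems and their proofs, and Section~5 discusses the choice of $\nu$ and what remains open.

\section{Normalized Maximum Likelihood (NML)}

For a set $\M$ of densities, write $p(x^n)=\prod_{i=1}^np(x_i)$.
NML is the density proportional to $\sup_{p\in\M}p(x^n)$.
Its normalizing constant is called the capacity, and the logarithm of the capacity is the minimax pointwise regret \cite{sht}.
For a compact regular model of dimension $d$, the capacity is asymptotic to $(n/2\pi)^{d/2}$ times the integral of the Jeffreys density \cite{ris}.

Without compactness both integrals may diverge.
Gr\"unwald and Harremo\"es \cite{gh} studied their finiteness in exponential families, mainly in dimension one.
Harremo\"es \cite{har} and Bartlett et al.\ \cite{bar} remarked that, in most families used in practice, conditioning on one observation restores finiteness.
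Harremo\"es also gave sufficient conditions in dimension one, and an example in which no sample makes the Jeffreys posterior proper.
We know of no earlier sharp bound for a general class of multidimensional families.

\section{NML with Luckiness (LNML)}

LNML \cite{gru} weights each $p\in\M$ before maximizing.
Given a reference density $p_0\in\M$ and $\nu>0$, we use the \emph{conjugate luckiness} $\pi_\nu(p)=e^{-\nu D(p_0\|p)}$, where $D$ is the Kullback--Leibler divergence.
It represents $\nu$ virtual observations from $p_0$.
The LNML density and its capacity are
\[
\bar p_n(x^n)=\frac{\sup_{p\in\M}p(x^n)\pi_\nu(p)}{C_n(\nu)},
\qquad
C_n(\nu)=\int\sup_{p\in\M}p(x^n)\pi_\nu(p)\,dx^n .
\]
The minimax value of the tilted regret $\log\{p(x^n)\pi_\nu(p)/q(x^n)\}$ over densities $q$ is $\log C_n(\nu)$.
A lower bound on the capacity is therefore a lower bound for every code.
The capacity is nonincreasing in $\nu$, nondecreasing in $n$, and invariant under invertible affine maps of the data.
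For normal distributions, $\pi_\nu$ is proportional to the luckiness of \cite[Theorem~2]{miy} with $\rho^2=1$.
The pole mentioned above comes from the factor $\Gamma_m(\nu/2)$ in that theorem.

Our methods come from convex geometry.
Sch\"utt and Werner \cite{sw} obtained the affine surface area of an arbitrary convex body from its floating bodies, and we follow their use of inscribed balls and dominated convergence.
The closest result is that of Meyer and Werner \cite{mw} on Santal\'o regions.
In our language, they found the asymptotic Lebesgue volume of the sublevel sets of $D(p_0\|p_\theta)$ when $-\log p_0$ is a support function plus a constant.
Berck, Bernig and Vernicos \cite{bbv} proved related asymptotics for Hilbert geometries.
Comparing the covariance determinant of an exponential tilt with its maximal density is an idea of Klartag \cite{kla}.

The proof of Theorem~\ref{thm:extremal} draws on Ball's passage from functions to bodies \cite{ball}, the fixed-point centering of Fradelizi and Meyer \cite{fm}, and Lutwak's bound on the centro-affine area \cite{lut}.
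The additional difficulty here is that two different bodies must be centered at once.
The functional affine isoperimetric inequalities of \cite{cag} concern Hessians in the interior of a domain, whereas our functional is carried by its boundary.

\section{LNML for Log-Concave Natural Exponential Families}

Throughout, $d\ge2$ and
\[
a=\frac{d+1}2,\qquad \gamma=\frac{d-1}{d+1},\qquad\text{so that}\quad a(1-\gamma)=1,\quad a\gamma=\frac{d-1}2 .
\]
We write $B$ for the closed unit ball, $\omega$ for its volume, and $\sigma$ for $(d-1)$-dimensional Hausdorff measure.
A convex set $K$ has volume $|K|$, support function $h_K$ and polar $K^\circ=\{h_K\le1\}$.

Let $p_0=e^{-\varphi}$ be a probability density on $\R^d$, where $\varphi:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous.
We translate the data so that $p_0$ has mean zero.
The \emph{log-concave family} generated by $p_0$ consists of
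\[
p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}p_0(x),\qquad
\psi(\theta)=\log\int e^{\theta\cdot x}p_0(x)\,dx,\qquad
\theta\in\Theta=\{\psi<\infty\}.
\]
Every member is log-concave and generates the same family, so any member can serve as the reference.
We have $D(p_0\|p_\theta)=\psi(\theta)$, and hence $\pi_\nu=e^{-\nu\psi}$.

Let $\varphi^*(\theta)=\sup_x\{\theta\cdot x-\varphi(x)\}$.
Log-concave densities decay exponentially, so $\Theta=\intr\{\varphi^*<\infty\}$ and the family is regular.
Thus the mean $\mu_\theta=\nabla\psi(\theta)$ is a diffeomorphism from $\Theta$ onto the interior of the support, with derivative the covariance $\Sigma_\theta$ \cite[Chapter~9]{bn}.

There are $\rho\in(0,1]$ and an integer $A\ge1$, depending only on $d$, such that every log-concave density $q$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:envelope}
e^{-A}\,1\{\|x\|\le\rho\}\le q(x)\le e^{A-\rho\|x\|};
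\end{equation}
see \cite{ks,lv}.
If the covariance of $p_0$ is not the identity, we decrease $\rho$ and increase $A$ so that \eqref{eq:envelope} also holds for $q=p_0$.
It follows that $\varphi^*\le A$ on $\rho B$ and $\varphi^*(\theta)\ge\rho\|\theta\|-A$ everywhere.
So for $t\ge A$ the set $K_t=\{\varphi^*\le t\}$ is a convex body with
\begin{equation}\label{eq:levels}
\rho B\subset K_t\subset(2t/\rho)B .
\end{equation}
Unless stated otherwise, constants implied by $\lesssim$ depend only on $d$, $\rho$ and $A$.

\begin{lemma}[Capacity and Jeffreys integral]\label{lem:cap}
For a log-concave family, $n\ge1$ and $\nu>0$,
\begin{equation}\label{eq:cap}
C_n(\nu)=\int_\Theta e^{-\nu\psi(\theta)}W_\nu(\theta)\,d\theta,\qquad
W_\nu(\theta)=(n+\nu)^d\,p_\theta^{*n}\big((n+\nu)\mu_\theta\big)\det\Sigma_\theta,
\end{equation}
where $p_\theta^{*n}$ is the $n$-fold convolution.
Moreover, $W_\nu(\theta)\le e^A(1+\nu)^dn^{d/2}\sqrt{\det\Sigma_\theta}$, and
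\begin{equation}\label{eq:compare}
e^{-A}J(\nu)\le\frac{C_n(\nu)}{n^{d/2}}\le e^A(1+\nu)^dJ(\nu),
\qquad J(\nu)=\int_\Theta e^{-\nu\psi(\theta)}\sqrt{\det\Sigma_\theta}\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
In terms of $S=\sum_ix_i$,
\[
C_n(\nu)=\int p_0^{*n}(S)\sup_\theta e^{\theta\cdot S-(n+\nu)\psi(\theta)}\,dS .
\]
The interior of the support of $p_0$ contains $0$ and almost surely contains $S/n$, so it almost surely contains $S/(n+\nu)$.
The supremum is then attained where $S=(n+\nu)\mu_\theta$.
This change of variables and the identity $p_\theta^{*n}(S)=e^{\theta\cdot S-n\psi(\theta)}p_0^{*n}(S)$ give \eqref{eq:cap}.

The density $p_\theta^{*n}$ is log-concave with covariance $n\Sigma_\theta$.
By \eqref{eq:envelope} it is at most $e^A\det(n\Sigma_\theta)^{-1/2}$, which gives the upper bounds.
For the lower bound, replace the maximizer by the solution of $S=n\mu_\theta$ and use $p_\theta^{*n}(n\mu_\theta)\ge e^{-A}\det(n\Sigma_\theta)^{-1/2}$.
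\end{proof}

We begin with families for which $J$ is explicit.
They supply the lower bound, and their Laplace transform also drives the general upper bound.

\begin{theorem}[Rotation-invariant examples]\label{thm:simple}
For $\beta\ge0$, the density
\[
p_0(x)\propto\int_{\|x\|}^\infty(\tau^2-\|x\|^2)^\beta e^{-\tau}\,d\tau
\]
is log-concave.
For its family and any $n\ge1$, the capacity is finite if and only if $\nu>(d-1)/(d+1+2\beta)$.
Thus every number in $(0,\gamma]$ is the threshold of some log-concave family.
\end{theorem}

\begin{proof}
The integrand is log-concave on the cone $\{\tau>\|x\|\}$, so its marginal is log-concave by Pr\'ekopa's theorem.
Put $b=a+\beta$.
The measure $(\tau^2-\|x\|^2)^\beta\,dx\,d\tau$ on the cone is invariant under Lorentz boosts and homogeneous of degree $2b$.
Hence $\psi(\theta)=-b\log(1-\|\theta\|^2)$ on $\Theta=\intr B$.
Differentiating twice gives
\begin{equation}\label{eq:Jsimple}
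J(\nu)=(2b)^{d/2}\int_B(1-\|\theta\|^2)^{b\nu-a}(1+\|\theta\|^2)^{1/2}\,d\theta .
\end{equation}
This is finite exactly when $b\nu>a-1$, and Lemma~\ref{lem:cap} applies.
\end{proof}

For $\beta=0$ we obtain the \emph{Laplace density} $e^{-\|x\|}/(d!\,\omega)$.
Rescaling its $\psi$ gives
\begin{equation}\label{eq:laplace}
\int e^{v\cdot x-R\|x\|}\,dx=d!\,\omega\,R\,(R^2-\|v\|^2)^{-a}\qquad(\|v\|<R).
\end{equation}

For the general case, let $K\supset\rho B$ be a convex body with outer unit normal $N=N(z)$, defined for almost every $z\in\partial K$.
Let $r(z)$ be the largest radius, at most $\rho$, of a ball in $K$ that contains $z$.
The rolling lemma of \cite{sw} states that $\sigma\{r\ge u\rho\}\ge(1-u)^{d-1}\sigma(\partial K)$ for $0\le u\le1$.
Since $\gamma<1$, it implies
\begin{equation}\label{eq:roll}
\int_{\partial K}r^{-\gamma}\,d\sigma\lesssim\sigma(\partial K).
\end{equation}
We integrate over $K$ in the coordinates
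\begin{equation}\label{eq:polar}
\theta=(1-s)z,\qquad d\theta=(1-s)^{d-1}(z\cdot N)\,ds\,d\sigma(z)\qquad(0<s<1,\ z\in\partial K).
\end{equation}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $d\ge2$ and $n\ge1$.
The capacity $C_n(\nu)$ is finite for every log-concave family on $\R^d$ if and only if $\nu>\gamma$.
There is $M_d$, depending only on $d$, such that for $\gamma<\nu\le1$
\[
\frac1{M_d}\,\frac{n^{d/2}}{\nu-\gamma}\le\sup_{p_0}C_n(\nu)\le M_d\,\frac{n^{d/2}}{\nu-\gamma},
\]
where the supremum is over all log-concave densities on $\R^d$.
\end{theorem}

\begin{proof}
The necessity and the lower bound follow from \eqref{eq:compare} and \eqref{eq:Jsimple} with $\beta=0$, since $a\nu-a=a(\nu-\gamma)-1$.
By monotonicity in $\nu$, it remains to prove the upper bound.

Fix $t\ge A$, a point $z\in\partial K_t$ with $r=r(z)>0$, and $\theta=(1-s)z$.
The body $K_t$ contains $z-rN+rB$ and $\rho B$.
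By convexity,
\[
K_t-\theta\supset-(1-s)rN+RB,\qquad R=(1-s)r+s\rho\ge r .
\]
Also $\varphi\ge h_{K_t}-t$ by the definition of $\varphi^*$.
Therefore
\[
\theta\cdot x-\varphi(x)\le t+(1-s)rN\cdot x-R\|x\| .
\]
Since $R^2-(1-s)^2r^2\ge Rs\rho$, formula \eqref{eq:laplace} yields
\begin{equation}\label{eq:psi}
e^{\psi(\theta)}\lesssim e^t\,r^{-(d-1)/2}s^{-a}.
\end{equation}
Next, $\sup_xp_\theta(x)=e^{\varphi^*(\theta)-\psi(\theta)}$, so \eqref{eq:envelope} gives
\begin{equation}\label{eq:det}
\sqrt{\det\Sigma_\theta}\le e^{A+\psi(\theta)-\varphi^*(\theta)} .
\end{equation}
For $\gamma<\nu\le1$ we have $0\le(1-\nu)(d-1)/2\le\gamma$.
Combining \eqref{eq:psi} and \eqref{eq:det}, we obtain
\begin{equation}\label{eq:dom}
e^{-\nu\psi(\theta)}\sqrt{\det\Sigma_\theta}\lesssim e^{(1-\nu)t-\varphi^*(\theta)}\,r^{-\gamma}\,s^{a(\nu-\gamma)-1}.
\end{equation}
On $K_t\setminus K_{t-1}$ the exponential on the right is at most $e^{1-\gamma t}$.
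By \eqref{eq:levels}, $z\cdot N\lesssim t$ and $\sigma(\partial K_t)\lesssim t^{d-1}$.
Hence \eqref{eq:roll} and \eqref{eq:polar} give
\begin{equation}\label{eq:shell}
\int_{K_t\setminus K_{t-1}}e^{-\nu\psi(\theta)}\sqrt{\det\Sigma_\theta}\,d\theta\lesssim\frac{t^de^{-\gamma t}}{\nu-\gamma}.
\end{equation}
Likewise the integral over $K_A$ is $\lesssim1/(\nu-\gamma)$, because $\varphi^*\ge-A$.
Summing over integers $t>A$ shows that $J(\nu)\lesssim1/(\nu-\gamma)$.
By affine invariance we may take $p_0$ to have identity covariance, and then all constants depend only on $d$.
Lemma~\ref{lem:cap} completes the proof.
\end{proof}

We now compute the residue at $\nu=\gamma$.
We need the following standard facts.
\begin{itemize}
\item[(F1)] At $\sigma$-almost every point, the boundary of a closed convex set with nonempty interior has a second-order Taylor expansion as a graph over its tangent plane (Alexandrov's theorem; see \cite{sch}).
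The eigenvalues of the Hessian are the principal curvatures, and their product is the Gauss curvature $\kappa$.
For two nested sets, the expansions agree almost everywhere on the common boundary.
Indeed, they agree at each density point of the common boundary where both exist.
\item[(F2)] Let $F_j$ and $F$ be proper lower semicontinuous convex functions, and suppose that the domains of $F$ and $F^*$ have nonempty interior.
If $F_j\to F$ on a dense subset of $\R^d$, then $F_j^*\to F^*$ off the boundary of the domain of $F^*$, locally uniformly in its interior \cite[Theorems~7.17 and~11.34]{rw}.
\end{itemize}
With $\kappa$ the curvature of $\partial\Theta$ and $e^{-\infty}=0$, define
\[
\Omega(p_0)=\int_{\partial\Theta}e^{-\gamma\varphi^*(z)}\,\kappa(z)^{1/(d+1)}\,d\sigma(z).
\]
Without the weight $e^{-\gamma\varphi^*}$, this is the affine surface area of $\Theta$.

\begin{theorem}[Residue of the capacity]\label{thm:residue}
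For every log-concave family on $\R^d$, $d\ge2$, and every $n\ge1$,
\[
\lim_{\nu\downarrow\gamma}\,(\nu-\gamma)\,C_n(\nu)
=\frac{(\lambda/e)^\lambda}{a\,\Gamma(an)\,\big((2\pi)^d\,\Gamma(a)\big)^\gamma}\;\Omega(p_0),
\qquad\lambda=a(n+\gamma).
\]
In particular, $\Omega(p_0)$ is finite and invariant under invertible linear maps of the data.
\end{theorem}

\begin{proof}
In this proof, constants may also depend on $n$.
Let $\Lambda$ denote the fraction in the statement.

\emph{Step 1: reduction to one boundary point.}
Fix an integer $t\ge A$.
By Lemma~\ref{lem:cap} and \eqref{eq:shell}, the set $\Theta\setminus K_t$ contributes $O(\sum_{j>t}j^de^{-\gamma j})$ to $(\nu-\gamma)C_n(\nu)$, uniformly in $\nu\in(\gamma,1]$.
The set $K_t$ contributes $\int_{\partial K_t}G_\nu\,d\sigma$, where
\[
G_\nu(z)=(\nu-\gamma)(z\cdot N)\int_0^1\big(e^{-\nu\psi}W_\nu\big)\big((1-s)z\big)\,(1-s)^{d-1}\,ds .
\]
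By \eqref{eq:dom}, $G_\nu$ is at most a constant depending on $t$ times the integrable function $r^{-\gamma}$.
If $z\in\Theta$, the segment $[0,z]$ is a compact subset of $\Theta$, so $G_\nu(z)\to0$.
We will show that
\begin{equation}\label{eq:goal}
G_\nu(z)\to\Lambda\,e^{-\gamma\varphi^*(z)}\kappa(z)^{1/(d+1)}
\quad\text{for almost every }z\in\partial K_t\cap\partial\Theta .
\end{equation}
Dominated convergence, followed by $t\to\infty$, then proves the theorem.

For each rational $t'>\varphi^*(z)$, the set $\{\varphi^*\le t'\}$ is a convex body in $\overline\Theta$ with $z$ on its boundary.
By (F1), after discarding a null set, we may assume that all these bodies have the same second-order expansion at $z$ as $\overline\Theta$.
Let $k_1,\dots,k_{d-1}$ be the principal curvatures.
Use an orthonormal basis consisting of the principal directions and $e_d=N$.

\emph{Step 2: rescaling when $\kappa(z)>0$.}
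Put $\theta=(1-s)z$ and $\delta=s\,z\cdot N$, and define
\[
T=\operatorname{diag}\big(\sqrt{\delta/k_1},\dots,\sqrt{\delta/k_{d-1}},\delta\big),\qquad
F_\delta(\eta)=\varphi^*(z+T\eta)-\varphi^*(z).
\]
Then $\det T=\delta^a\kappa^{-1/2}$, and $\eta_\delta=T^{-1}(\theta-z)$ tends to $-e_d$ as $\delta\to0$.

Let $P=\{(v,w)\in\R^{d-1}\times\R:w\le-\|v\|^2/2\}$.
If $\eta\notin P$, then $z+T\eta\notin\overline\Theta$ for small $\delta$, so $F_\delta(\eta)=\infty$.
For every rational $t'>\varphi^*(z)$, the map $\eta\mapsto z+T\eta$ sends any given compact subset of $\intr P$ into $\{\varphi^*\le t'\}$ for small $\delta$.
Together with the lower semicontinuity of $\varphi^*$, this gives $F_\delta\to0$ locally uniformly on $\intr P$.
By (F2), $F_\delta^*(y,\tau)$ tends to $h_P(y,\tau)=\|y\|^2/(2\tau)$ locally uniformly on $\{\tau>0\}$, and to $\infty$ on $\{\tau<0\}$.

With $\xi=Tx$, the identity $\varphi^{**}=\varphi$ gives
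\[
\theta\cdot x-\varphi(x)=\varphi^*(z)+\eta_\delta\cdot\xi-F_\delta^*(\xi).
\]
Consequently
\begin{equation}\label{eq:Z}
e^{\psi(\theta)}=\frac{e^{\varphi^*(z)}Z_\delta}{\det T},\qquad
Z_\delta=\int e^{\eta_\delta\cdot\xi-F_\delta^*(\xi)}\,d\xi .
\end{equation}
For small $\delta$ we have $F_\delta\le1$ on $-e_d+\frac12B\subset\intr P$, and $\|\eta_\delta+e_d\|\le\frac14$.
The integrand in \eqref{eq:Z} is then at most $e^{1-\|\xi\|/4}$.
By dominated convergence, $Z_\delta\to Z=(2\pi)^{(d-1)/2}\Gamma(a)$.
For the same reason, the density $g_\delta$ of $TX$ under $p_\theta$ converges in $L^1$, in $L^2$ and in all moments to
\[
g(y,\tau)=Z^{-1}e^{-\tau-\|y\|^2/(2\tau)}\,1\{\tau>0\}.
\]
Under $g$, the variable $\tau$ has the gamma law of shape $a$, and $y$ given $\tau$ is $\mathcal N(0,\tau I)$.
Thus $g$ has mean $ae_d$ and covariance $aI$, and
\[
g^{*n}(\lambda e_d)=\frac{\lambda^{an-1}e^{-\lambda}}{\Gamma(an)\,(2\pi\lambda)^{(d-1)/2}} .
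\]
Moreover, $g_\delta^{*n}\to g^{*n}$ uniformly near $\lambda e_d$.
For $n=1$ this was shown above, and for $n\ge2$ it follows from Young's convolution inequality.
As $(\delta,\nu)\to(0,\gamma)$, we therefore have
\[
W_\nu(\theta)\det T\to(n+\gamma)^da^d\,g^{*n}(\lambda e_d)=\frac{(\lambda/e)^\lambda}{\Gamma(an)\,(2\pi)^{(d-1)/2}} .
\]
Combining this with \eqref{eq:Z} and $(1+\gamma)(d-1)/2=d\gamma$ gives
\begin{equation}\label{eq:local}
e^{-\nu\psi(\theta)}W_\nu(\theta)=\delta^{a(\nu-\gamma)-1}\Big(a\Lambda\,e^{-\gamma\varphi^*(z)}\kappa(z)^{1/(d+1)}+o(1)\Big).
\end{equation}

\emph{Step 3: the case $\kappa(z)=0$.}
Define $T$ with $k_i+\varepsilon$ in place of $k_i$.
We still have $F_\delta\le1$ on $-e_d+\frac12B$ for small $\delta$.
So \eqref{eq:Z} gives
\[
\limsup_{\delta\to0}\delta^ae^{\psi(\theta)}\lesssim e^{\varphi^*(z)}\prod_i(k_i+\varepsilon)^{1/2}.
\]
Letting $\varepsilon\to0$ shows that $\delta^ae^{\psi(\theta)}\to0$.
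By Lemma~\ref{lem:cap} and \eqref{eq:det}, $e^{-\nu\psi}W_\nu\lesssim e^{(1-\nu)\psi}$.
Hence \eqref{eq:local} holds in this case too.

\emph{Step 4: integration in $\delta$.}
For each fixed $\delta_0>0$, the range $\delta\ge\delta_0$ contributes $O(\nu-\gamma)$ to $G_\nu(z)$, while
\[
(\nu-\gamma)\int_0^{\delta_0}\delta^{a(\nu-\gamma)-1}\,d\delta\to\frac1a .
\]
Since $d\delta=(z\cdot N)\,ds$, \eqref{eq:local} implies \eqref{eq:goal}.
\end{proof}

The residue depends on $p_0$ only through $\Omega(p_0)$, so the same generators maximize it for all $n$.
To find them we use two further facts.
\begin{itemize}
\item[(F3)] A convex body $Q$ with centroid $0$ satisfies $|Q||Q^\circ|\le\omega^2$, with equality only for ellipsoids (the Blaschke--Santal\'o inequality; see \cite{mp}).
\item[(F4)] For a convex body $K$ and a Borel function $f\ge0$ on $\partial B$, we have $\int_{\partial K}f(N)\,\kappa\,d\sigma\le\int_{\partial B}f\,d\sigma$; see \cite{hug,sch}.
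\end{itemize}

\begin{theorem}[The extremal family]\label{thm:extremal}
Every log-concave density $p_0$ on $\R^d$, $d\ge2$, with mean zero satisfies
\[
\Omega(p_0)\le d\,\omega\,(d!\,\omega)^\gamma .
\]
Equality holds if and only if $p_0(x)\propto e^{-\|Lx\|}$ for an invertible matrix $L$.
\end{theorem}

\begin{proof}
Write $\Omega_0=d\omega(d!\,\omega)^\gamma$.
For the Laplace density, $\Theta=\intr B$ and $\varphi^*=-\log(d!\,\omega)$ on $B$, so $\Omega=\Omega_0$.
By invariance the same holds for its linear images.
Now let $p_0$ be arbitrary, fix an integer $t\ge A$, and put $K=K_t$.

\emph{Step 1: choosing two centers.}
For $\theta\in\intr K$, let $c=c(\theta)$ be the centroid of $(K-\theta)^\circ$.
Integration over the level sets of $h_{K-\theta}$ shows that the density proportional to $e^{\theta\cdot x-h_K(x)}$ has mean $(d+1)c$.
These densities form a regular natural exponential family with support $\R^d$.
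Hence $\theta\mapsto c$ is a homeomorphism from $\intr K$ onto $\R^d$.

For $z\in\partial K$ write $\eta=z-\theta$, and note that $c\cdot\eta<1$.
Let $Q$ be the closed convex hull of the points
\[
y(z)=e^{-(\varphi^*(z)+c\cdot\eta)/d}\,\eta,\qquad z\in\partial K .
\]
Since $-A\le\varphi^*\le t$ on $K$, the set $Q$ is a convex body with $0$ in its interior.
It depends continuously on $\theta$, so its centroid $b$ is a continuous function of $c\in\R^d$.

We have $\max_{y\in Q}c\cdot y\le e^{A/d}$.
The body $K$ has width at least $2\rho$ in every direction, so some $z\in\partial K$ satisfies $c\cdot\eta\le1-2\rho\|c\|$.
For large $\|c\|$, it follows that $\min_{y\in Q}c\cdot y\le e^{-t/d}(1-2\rho\|c\|)$.
The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ of the corresponding width \cite{sch}.
Hence, for all sufficiently large $\|c\|$,
\[
(d+1)\,c\cdot b\le d\max_{y\in Q}c\cdot y+\min_{y\in Q}c\cdot y<0 .
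\]
By Brouwer's theorem, the vector field $c\mapsto b$ has a zero.
We fix a corresponding pair $\theta=\theta_t$, $c=c_t$.

\emph{Step 2: a volume bound.}
Let $u$ be a unit vector and $x=-c+\ell u$ with $\ell>0$.
For every $z\in\partial K$, the inequality $\varphi(x)\ge z\cdot x-\varphi^*(z)$ reads
\[
\theta\cdot x-\varphi(x)\le\varphi^*(z)+c\cdot\eta-\ell\,\eta\cdot u .
\]
If $\eta\cdot u>0$, this gives $\int_0^\infty\ell^{d-1}e^{\theta\cdot x-\varphi(x)}\,d\ell\le(d-1)!\,(y(z)\cdot u)^{-d}$.
Taking the infimum over $z$ and integrating over $u$, we obtain
\[
e^{\psi(\theta)}\le(d-1)!\int_{\partial B}h_Q^{-d}\,d\sigma=d!\,|Q^\circ| .
\]
The union of the segments $[0,y(z)]$ lies in $Q$.
Computing its volume by \eqref{eq:polar} and applying (F3) gives
\begin{equation}\label{eq:I1}
\int_{\partial K}e^{-\varphi^*(z)-c\cdot\eta}\,(\eta\cdot N)\,d\sigma\le d\,|Q|\le d\,d!\,\omega^2e^{-\psi(\theta)} .
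\end{equation}

\emph{Step 3: a curvature bound.}
Put $H=(K-\theta)^\circ$ and $h=h_{K-\theta}$.
The boundary of $(H-c)^\circ$ consists of the points $\eta/(1-c\cdot\eta)$, so
\[
\int_{\partial K}\frac{\eta\cdot N}{(1-c\cdot\eta)^d}\,d\sigma=d\,|(H-c)^\circ| .
\]
We have $\eta\cdot N=h(N)$, and $\eta=\nabla h(N)$ whenever $h$ is differentiable at $N$.
By (F4) the latter holds almost everywhere for the measure $\kappa\,d\sigma$, and
\[
\int_{\partial K}\frac{1-c\cdot\eta}{(\eta\cdot N)^d}\,\kappa\,d\sigma
\le\int_{\partial B}\frac{1-c\cdot\nabla h}{h^d}\,d\sigma=d\,|H| .
\]
The last equality uses $\int_{\partial B}h^{-d}\nabla h\,d\sigma=0$, which is $\int_{\R^d}\nabla e^{-h}\,dx=0$ in polar coordinates.
The body $H-c$ has centroid $0$.
By the Cauchy--Schwarz inequality and (F3),
\begin{equation}\label{eq:I2}
\int_{\partial K}\frac{\kappa^{1/2}\,d\sigma}{\big[(1-c\cdot\eta)(\eta\cdot N)\big]^{(d-1)/2}}
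\le d\sqrt{|H|\,|(H-c)^\circ|}\le d\,\omega .
\end{equation}

\emph{Step 4: the inequality.}
Since $(1-\gamma)(d-1)/2=\gamma$, we have the identity
\begin{equation}\label{eq:holder}
e^{-\gamma\varphi^*}\kappa^{1/(d+1)}
=\Big[e^{-\varphi^*-c\cdot\eta}\,(\eta\cdot N)\Big]^\gamma
\bigg[\frac{\kappa^{1/2}}{\big[e^{-c\cdot\eta}\,(\eta\cdot N)\big]^{(d-1)/2}}\bigg]^{1-\gamma}.
\end{equation}
Apply H\"older's inequality, the bound $e^{-c\cdot\eta}\ge1-c\cdot\eta$, and \eqref{eq:I1}--\eqref{eq:I2}.
By (F1), the curvatures of $K_t$ and $\Theta$ agree almost everywhere on their common boundary, so
\begin{equation}\label{eq:trunc}
\int_{\partial\Theta\cap K_t}e^{-\gamma\varphi^*}\kappa^{1/(d+1)}\,d\sigma\le\Omega_0\,e^{-\gamma\psi(\theta_t)} .
\end{equation}
Since $\psi\ge0$, letting $t\to\infty$ proves $\Omega(p_0)\le\Omega_0$.

\emph{Step 5: equality.}
Suppose that $\Omega(p_0)=\Omega_0$.
Then $\psi(\theta_t)\to0$ by \eqref{eq:trunc}.
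The convex function $\psi$ has its unique minimum at $0$, so $\theta_t\to0$.
The set $\Theta$ contains no line, since otherwise $\kappa$ would vanish.
Thus $\Theta^\circ$ is a convex body.
The bodies $K_t^\circ$ decrease to $\Theta^\circ$, and for large $t$
\[
(1-\|\theta_t\|/\rho)K_t\subset K_t-\theta_t\subset(1+\|\theta_t\|/\rho)K_t .
\]
Hence $c_t$ tends to the centroid $c_\infty$ of $\Theta^\circ$.

Let $E=\{z\in\partial\Theta:\varphi^*(z)<\infty\}$.
By Fatou's lemma, the outer inequalities in \eqref{eq:I1} and \eqref{eq:I2} hold for the integrals over $E$, with $\theta=0$ and $c=c_\infty$.
Repeat Step~4 on $E$.
Every inequality in it must now be an equality.
In particular $e^{-c_\infty\cdot z}=1-c_\infty\cdot z$, that is $c_\infty\cdot z=0$, almost everywhere on $E\cap\{\kappa>0\}$.
This set has positive measure, whereas a hyperplane through the interior point $0$ meets $\partial\Theta$ in a null set.
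So $c_\infty=0$.

It follows that $0\in\intr\Theta^\circ$, so $\Theta$ is bounded.
Step~3 then applies to $\overline\Theta$ with $\theta=c=0$, and equality holds in \eqref{eq:I2}.
By (F3), $\overline\Theta$ is an ellipsoid centered at $0$.
After a linear map we may assume $\overline\Theta=B$.
Equality in \eqref{eq:I2} over $E$ shows that $E$ has full measure in $\partial B$.
Equality in H\"older's inequality shows that $\varphi^*$ is almost everywhere constant there, and $\Omega(p_0)=\Omega_0$ forces the constant to be $-\log(d!\,\omega)$.
Taking the supremum of $z\cdot x-\varphi^*(z)$ over these $z$ gives $p_0(x)\le e^{-\|x\|}/(d!\,\omega)$.
Both sides are probability densities, so they coincide.
\end{proof}

Because $\gamma<1$, Theorem~\ref{thm:threshold} proves the remark of \cite{har,bar} for all log-concave families.

\begin{corollary}[One observation suffices]
In a log-concave family on $\R^d$, $d\ge2$, let $x_0$ be an interior point of the support.
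Then the Jeffreys posterior given $x_0$ is proper.
The conditional NML density, proportional to $\sup_\theta p_\theta(x_0)p_\theta(x^n)$, exists for every $n$.
\end{corollary}

\begin{proof}
Take the member with mean $x_0$ as the reference.
Then $p_\theta(x_0)$ is proportional to $\pi_1(p_\theta)$.
Apply Theorem~\ref{thm:threshold} and \eqref{eq:compare} with $\nu=1$.
\end{proof}

Our last example shows that an arbitrarily small loss of convexity can make the threshold infinite.

\begin{proposition}[Failure without log-concavity]\label{prop:fail}
Let $d\ge2$, $R>0$ and $p_0(x)\propto e^{-\|x\|}(R+\|x\|)^{-a}$.
Then $-\log p_0(x)+a\|x\|^2/(2R^2)$ is convex, and $p_0$ generates a regular natural exponential family.
For this family, $C_n(\nu)=\infty$ for all $n\ge1$ and all $\nu>0$.
\end{proposition}

\begin{proof}
The function $\ell+a\log(R+\ell)+a\ell^2/(2R^2)$ is increasing and convex on $[0,\infty)$, which gives the first claim.
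In the rest of the proof, constants may depend on $d$, $R$ and $\nu$.
Let $\|\theta\|=1-\varepsilon$ with $0<\varepsilon\le\frac12$.
The average of $e^{\theta\cdot x}$ over the sphere of radius $\ell$ is of order $e^{(1-\varepsilon)\ell}(1+\ell)^{-(d-1)/2}$.
Hence
\[
e^{\psi(\theta)}\asymp\int_0^\infty e^{-\varepsilon\ell}\,\ell^{d-1}(1+\ell)^{-d}\,d\ell\asymp\log\frac1\varepsilon .
\]
The same integral diverges at $\varepsilon=0$, so $\Theta$ is the open unit ball and the family is regular.
For $\|x\|\ge2$, the choice $\theta=(1-\|x\|^{-1})\,x/\|x\|$ gives
\[
p_\theta(x)\,e^{-\nu\psi(\theta)}\gtrsim\|x\|^{-a}(\log\|x\|)^{-1-\nu}.
\]
This is not integrable, since $a<d$.
Thus $C_n(\nu)\ge C_1(\nu)=\infty$.
\end{proof}

\section{Discussion}

A weak luckiness distorts the regret less, and this is why \cite{miy} recommends a small $\nu$.
For log-concave families, $\nu=1$ is always a valid choice, with minimax tilted regret at most $\frac d2\log n+O_d(1)$.
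No smaller value works in all dimensions, since $\gamma\to1$.
Whenever $\Omega(p_0)>0$, lowering $\nu$ towards $\gamma$ at fixed $n$ costs $\log\{1/(\nu-\gamma)\}$, and Theorem~\ref{thm:residue} gives the constant term exactly.
By Proposition~\ref{prop:fail}, the conjugate luckiness cannot give an extension of \cite{miy} to all regular exponential families.

The normal distributions with unknown mean and covariance enter our setting through blocks of $m+2$ observations.
The scatter matrix of a block is Wishart with $m+1$ degrees of freedom.
The statistic $(\sum_ix_i,\sum_ix_ix_i^\top)$ therefore has a log-affine density on a convex set of dimension $d=m(m+3)/2$.
Theorem~\ref{thm:threshold} gives existence for $\nu>(m+2)\gamma$, where $\nu$ is counted in single observations.
This is within three of the exact value $m-1$, but does not recover it, since our bound is sharp over the class and not for each family.

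When $\Omega(p_0)=0$, Lemma~\ref{lem:cap} still shows that the threshold does not depend on $n$, but we have not found a geometric formula for it.
The analogous questions for families on a lattice are also left open.

\end{document}
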